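\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title[The Principal-Agent Problem]{The Principal-Agent Problem; Necessary Conditions by Convex Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{93E20, 49N70, 49N90}
\keywords{Principal-Agent Problem, Stochastic Maximum Principle, Forward-Backward SDE, Convex Separation}

\begin{abstract}
We give a short proof of the necessary conditions of Djehiche and Helgesson for optimal contracts, and of the constrained maximum principle behind them. The setting is theirs: the agent's response is given in closed form, and the principal controls a scalar, monotone forward-backward system with Lipschitz $C^1$ coefficients and no control in the forward diffusion. The proof consists of an energy estimate, an exact formula for the cost increment and the separation of two convex sets. It needs neither Ekeland's principle nor a variational equation. A linear-quadratic example shows that the transversality inequality printed in the original maximum principle must be reversed.
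\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An owner who cannot watch a manager at work has to influence that work through pay. The \textit{Principal-Agent problem} asks for the best way of doing so. The principal announces a stream of payments, and the agent answers with the effort that suits him best (\textit{incentive compatibility}). The offer must also be good enough for the agent to accept it (the \textit{participation constraint}). This paper is about the necessary conditions that an optimal offer satisfies, and about how little is needed to prove them.

The continuous time theory starts with Holmstr\"om and Milgrom \cite{HM87}. It was developed further by Sch\"attler and Sung \cite{SS93}, Sannikov \cite{San08} and Williams \cite{Wil}, among others, and is surveyed by Cvitani\'c and Zhang \cite{CZ13}.

The work nearest to ours is that of Djehiche and Helgesson \cite{DH14}. They view the output and the agent's adjoint process as one forward-backward stochastic differential equation (FBSDE), controlled by the principal. Their main results, Theorems 3.5 and 3.8, follow from a constrained maximum principle for such systems, Theorem 2.5. To prove it they follow \cite{YZ99}: they penalize the constraint and apply Ekeland's principle on a metric space of controls. They then linearize the system at each approximate minimizer and import a variational inequality and a duality relation from Shi and Wu \cite{SW06}. Finally they pass to the limit twice in the multipliers and the adjoint processes. Ekeland's principle is also the tool used for constrained FBSDEs in \cite{JZ06} and \cite{Hu15}.

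Our aim is to prove all three theorems while working only at the optimal control. We attach one adjoint process to each functional before any multiplier is chosen. It\^o's formula then expresses each cost increment as an increment of a Hamiltonian plus Taylor remainders, and one energy estimate shows that the remainders are negligible. Hence the state never has to be differentiated with respect to the perturbation. Rapid switching between controls produces convex combinations of these increments, and the multiplier is the normal of a separating hyperplane. For the contract theorems this is a line in the plane. A constraint set with empty interior takes one more paragraph, based on Brouwer's theorem. Apart from textbook facts we quote only the unique solvability of the FBSDE, which is already needed to pose the problem. No maximum principle is quoted, not even for the agent.

The ingredients are classical, and our contribution is the short route through them. Separation is the original method of Pontryagin et al.\ \cite{PBGM62}. For its combination with rapid switching and fixed points see Halkin \cite{Hal64} and Gamkrelidze \cite{Gam78}. Separation was used for constrained forward SDEs by Kushner \cite{Kus72} and more recently in \cite{BLP20} and \cite{BB22}, where the state equation is linearized. The increment formula is a forward-backward form of that of Rozonoer \cite{Roz59}, and is the computation usually made to prove \textit{sufficient} conditions \cite{YZ99}; another exact formula for diffusions is in \cite{CPSA24}. The energy estimate adapts the uniqueness arguments of \cite{HP95} and \cite{PW99}. For the agent in the weak formulation we use the comparison argument for BSDEs, see \cite{EPQ97} and \cite{CZ13}.

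We keep the setting of \cite{DH14}: scalar equations with Lipschitz $C^1$ coefficients, an uncontrolled forward diffusion, a control set that need not be convex, and a closed form for the agent's response. The system may be monotone, as it is there, or decoupled. We spell out the integrability required of controls and correct some misprints; see Remarks \ref{RemCompare} and \ref{RemSigns}.

Section 2 contains the constrained maximum principle and its proof. In Section 3 we deduce the two contract theorems, Theorem \ref{ThmHC} and Theorem \ref{ThmHA}. Section 4 settles the sign of the transversality condition by an example. The quoted results are stated in the appendix.

\section{Preliminaries}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ and $\mathbb F=(\mathcal F_t)$ its augmented filtration. All processes are progressively measurable, and ``a.e.'' refers to $dt\otimes d\Prob$. Let $\mathbb H^2$ be the space of processes with $\|X\|^2:=\E\int_0^T|X|^2dt<\infty$, let $\mathbb S^2$ be the space of continuous processes with $\E\sup_t|X(t)|^2<\infty$, and put $\mathbb M:=\mathbb S^2\times\mathbb S^2\times\mathbb H^2$. By the Burkholder-Davis-Gundy inequality, $\int XZ\,dW$ has mean zero if $X\in\mathbb S^2$ and $Z\in\mathbb H^2$. Every stochastic integral discarded in this section is of this kind. The constant $C$ may change from line to line.

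Controls take values in a separable metric space $S$. The state $\Theta^s=(x,y,z)$ of a control $s$ solves
\begin{equation}\label{State}
\left\{\begin{array}{l}
dx(t)=b(t,\Theta^s(t),s(t))\,dt+\sigma(t,\Theta^s(t))\,dW_t,\\
dy(t)=-c(t,\Theta^s(t),s(t))\,dt+z(t)\,dW_t,\\
x(0)=x_0,\quad y(T)=\varphi(x(T)).
\end{array}\right.
\end{equation}
For $i=0,\dots,l$ let
\[
J^i(s):=\E\left[\int_0^TF^i(t,\Theta^s(t),s(t))\,dt+h^i(x(T))+g^i(y(0))\right],
\]
and write $\mathbf J:=(J^1,\dots,J^l)$ and $J:=(J^0,\mathbf J)$. All data are real valued. The functions $b,\sigma,c,F^i$ may depend progressively on $\omega$, and $\varphi,h^i$ may be $\mathcal F_T$-measurable. Put $\theta=(x,y,z)$ and
\[
A:=(-c,b,\sigma).
\]
We assume the following, for some constant $L$.
\begin{description}
\item[(H1)] $A$ and $F^i$ are $C^1$ in $\theta$ and continuous in the control, and $\varphi,h^i,g^i$ are $C^1$. Moreover $|A_\theta|\le L$, $|\varphi_x|\le L$, $|h^i_x|\le L(1+|x|)$, $\varphi(0)\in L^2$ and $h^i(0)\in L^1$.\vspace{0.1cm}
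\item[(H2)] The class $\mathcal S$ of admissible controls contains the constants. A control that equals one member of $\mathcal S$ on a progressive set and another member elsewhere is in $\mathcal S$. For each $s\in\mathcal S$ there is $\kappa_s\in\mathbb H^2$ with
\[
|A(t,0,s(t))|\le\kappa_s,\quad |F^i(t,0,s(t))|\le\kappa_s^2,\quad |F^i_\theta(t,\theta,s(t))|\le\kappa_s+L|\theta|.
\]
\item[(H3)] The system is either \textit{decoupled}, i.e.\ $b$ and $\sigma$ do not depend on $(y,z)$, or \textit{monotone}. The latter means that there are $G\ne0$ and $\beta_1,\beta_2,\mu\ge0$, with $\beta_1+\beta_2>0$ and $\beta_2+\mu>0$, such that for all $a\in S$ and $\theta'-\theta=(X,Y,Z)$,
\begin{align*}
G\langle A(t,\theta',a)-A(t,\theta,a),\theta'-\theta\rangle&\le-\beta_1X^2-\beta_2(Y^2+Z^2),\\
G(\varphi(x')-\varphi(x))X&\ge\mu X^2.
\end{align*}
\end{description}
By Theorem \ref{WellPosed}, each $s\in\mathcal S$ has a unique state $\Theta^s\in\mathbb M$, and then $J(s)$ is finite. Let $\Lambda\subseteq\R^l$ be convex.
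\begin{description}
\item[Problem (SC)] Minimize $J^0(s)$ over those $s\in\mathcal S$ for which $\mathbf J(s)\in\Lambda$.
\end{description}
The case $l=0$ means that there is no constraint. For $\pi\in\R^3$ and $\lambda=(\lambda_0,\dots,\lambda_l)$ the Hamiltonian is
\[
\mathcal H(t,\theta,a,\pi,\lambda):=\langle\pi,A(t,\theta,a)\rangle-\sum_{i=0}^l\lambda_iF^i(t,\theta,a).
\]

\begin{theorem}[The State Constrained Maximum Principle]\label{ThmMP}
Assume (H1)-(H3), and let $\bar s$ solve (SC), with state $\bar\Theta=(\bar x,\bar y,\bar z)$. Then there is a unit vector $\lambda\in\R^{1+l}$ with
\begin{equation}\label{Trans}
\lambda_0\ge0,\qquad\sum_{i=1}^l\lambda_i\,(w_i-J^i(\bar s))\le0\quad\text{for all }w\in\Lambda,
\end{equation}
and a solution $\Pi=(R,P,Q)\in\mathbb M$ of the adjoint system
\begin{equation}\label{Adj}
\left\{\begin{array}{l}
dR=-\mathcal H_y\,dt-\mathcal H_z\,dW_t,\qquad dP=-\mathcal H_x\,dt+Q\,dW_t,\vspace{0.1cm}\\
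R(0)=\sum_i\lambda_ig^i_y(\bar y(0)),\quad P(T)=-\varphi_x(\bar x(T))R(T)-\sum_i\lambda_ih^i_x(\bar x(T)),
\end{array}\right.
\end{equation}
with the derivatives of $\mathcal H$ taken at $(t,\bar\Theta(t),\bar s(t),\Pi(t),\lambda)$, such that
\begin{equation}\label{Max}
\bar s(t)\in\arg\max_{a\in S}\mathcal H(t,\bar\Theta(t),a,\Pi(t),\lambda)\quad\text{a.e.}
\end{equation}
\end{theorem}

The proof uses two lemmas. The point of the first is that the perturbation is measured in $L^1$ with respect to time.

\begin{lemma}\label{LemEnergy}
For $s,s'\in\mathcal S$ put $\Delta=(X,Y,Z):=\Theta^{s'}-\Theta^s$ and $\delta:=|A(t,\Theta^s,s')-A(t,\Theta^s,s)|$. Then, with $C$ independent of $s$ and $s'$,
\[
N:=\Big(\sup_t\E[X(t)^2+Y(t)^2]+\|Z\|^2\Big)^{1/2}\le C\rho,\qquad\rho:=\int_0^T(\E\,\delta(t)^2)^{1/2}dt.
\]
\end{lemma}

\begin{proof}
The drifts of $X$ and $Y$ are bounded by $L|\Delta|+\delta$, and the diffusion coefficient of $X$ by $L|\Delta|$. Also $X(0)=0$, $|Y(T)|\le L|X(T)|$ and $\E\int_0^T\delta(|X|+|Y|)dt\le2\rho N$. Apply It\^o's formula to $X^2$ on $[0,t]$ and to $Y^2$ on $[t,T]$, using $2L|YZ|\le2L^2Y^2+Z^2/2$ in the second case. Gronwall's inequality gives
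\begin{align}
\sup_t\E X(t)^2&\le C(\|Y\|^2+\|Z\|^2+\rho N),\label{E1}\\
\sup_t\E Y(t)^2+\|Z\|^2&\le C(\E X(T)^2+\|X\|^2+\rho N).\label{E2}
\end{align}
In the decoupled case $Y$ and $Z$ are absent from \eqref{E1}, so $N^2\le C\rho N$. In the monotone case, since $\sigma$ does not contain the control, It\^o's formula for $GXY$ gives
\[
\mu\,\E X(T)^2+\beta_1\|X\|^2+\beta_2(\|Y\|^2+\|Z\|^2)\le2|G|\rho N.
\]
If $\beta_2>0$, insert this in \eqref{E1} and then use \eqref{E2}. If $\beta_2=0$, then $\beta_1,\mu>0$, and we use \eqref{E2} first and \eqref{E1} second. Again $N^2\le C\rho N$. As $N<\infty$, the lemma follows.
\end{proof}

Next we note that \eqref{Adj} has a unique solution in $\mathbb M$ for every $\lambda\in\R^{1+l}$. Indeed, it has the form \eqref{State}, with $A$ and $\varphi$ replaced by affine maps whose linear parts are $-A_\theta^\top$ and $-\varphi_x$ and whose constant terms are square integrable. It is decoupled if \eqref{State} is. If \eqref{State} is monotone, differentiating the inequalities in (H3) shows that \eqref{Adj} is monotone with $-G$ in place of $G$. So Theorem \ref{WellPosed} applies.

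Let $\Pi^i$ be the solution when $\lambda$ is the $i$th coordinate vector, and put
\[
H^i(t,\theta,a):=\langle\Pi^i(t),A(t,\theta,a)\rangle-F^i(t,\theta,a).
\]
For general $\lambda$, linearity gives $\Pi=\sum_i\lambda_i\Pi^i$ and $\mathcal H=\sum_i\lambda_iH^i$. For $s\in\mathcal S$ define $d_s\in L^1(0,T;\R^{1+l})$ and $D(s)\in\R^{1+l}$ by
\[
d_s^i(t):=\E\big[H^i(t,\bar\Theta,\bar s)-H^i(t,\bar\Theta,s)\big],\qquad D(s):=\int_0^Td_s(t)\,dt.
\]
Call $s$ \textit{tame} if the process $A(t,\bar\Theta,s)-A(t,\bar\Theta,\bar s)$ is bounded. The second lemma says that $J$ can be moved in the direction of any convex combination of the vectors $D(s)$ with $s$ tame.

\begin{lemma}\label{LemSwitch}
Let $s_1,\dots,s_m$ be tame, let $\eta>0$, and let $\Sigma$ be the set of probability vectors in $\R^m$. There are $\varepsilon\in(0,1)$ and controls $s^\alpha\in\mathcal S$, $\alpha\in\Sigma$, such that
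\begin{equation}\label{Approx}
\Big|\frac{J(s^\alpha)-J(\bar s)}{\varepsilon}-\sum_{j=1}^m\alpha_jD(s_j)\Big|\le\eta\quad\text{for all }\alpha\in\Sigma.
\end{equation}
Moreover, $\alpha\mapsto J(s^\alpha)$ is continuous.
\end{lemma}

\begin{proof}
Cut $[0,T]$ into $n$ equal cells. In each cell use $s_1,\dots,s_m$ in turn, for the fractions $\varepsilon\alpha_1,\dots,\varepsilon\alpha_m$ of its length, and then use $\bar s$. This defines $s=s^\alpha\in\mathcal S$, with state $\Theta$. The process $\kappa:=\kappa_{\bar s}+\sum_j\kappa_{s_j}$ serves in (H2) for all these controls. Since the $s_j$ are tame and $s=\bar s$ outside a deterministic set of times of measure $\varepsilon T$, Lemma \ref{LemEnergy} gives $N\le C\varepsilon$ for $\Delta=(X,Y,Z):=\Theta-\bar\Theta$, uniformly in $n$ and $\alpha$.

\textit{The increment.} Fix $i$ and drop it from the notation. It\^o's formula for $PX+RY$ gives
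\begin{multline*}
\E[P(T)X(T)+R(T)Y(T)]-R(0)Y(0)\\
=\E\int_0^T\Big\{\langle\Pi,A(t,\Theta,s)-A(t,\bar\Theta,\bar s)\rangle-\langle H_\theta(t,\bar\Theta,\bar s),\Delta\rangle\Big\}dt.
\end{multline*}
Put $\psi:=h+R(T)\varphi$. Substituting $\langle\Pi,A\rangle=H+F$, $P(T)=-\psi_x(\bar x(T))$ and $R(0)=g_y(\bar y(0))$, we obtain the exact formula
\begin{equation}\label{Incr}
J(s)-J(\bar s)=D(s)-\E\int_0^T\langle\xi_1,\Delta\rangle\,dt+\E[\xi_2X(T)]+\xi_3Y(0),
\end{equation}
where
\begin{align*}
\xi_1&:=\int_0^1\big\{H_\theta(t,\bar\Theta+\tau\Delta,s)-H_\theta(t,\bar\Theta,\bar s)\big\}d\tau,\\
\xi_2&:=\int_0^1\big\{\psi_x(\bar x(T)+\tau X(T))-\psi_x(\bar x(T))\big\}d\tau,\\
\xi_3&:=\int_0^1\big\{g_y(\bar y(0)+\tau Y(0))-g_y(\bar y(0))\big\}d\tau.
\end{align*}
Take any sequence of triples $(\varepsilon,n,\alpha)$ with $\varepsilon\to0$. Then $\Delta$ and $X(T)$ tend to zero in $L^2$, the numbers $Y(0)$ tend to zero, and $s=\bar s$ outside a set of vanishing measure. By continuity of the derivatives, $\xi_1$ and $\xi_2$ tend to zero in measure, and the numbers $\xi_3$ tend to zero. The bounds
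\[
|\xi_1|\le C(|\Pi|+\kappa+|\bar\Theta|+|\Delta|),\qquad|\xi_2|\le C(1+|R(T)|+|\bar x(T)|+|X(T)|)
\]
make $|\xi_1|^2$ and $|\xi_2|^2$ uniformly integrable along the sequence, so $\xi_1,\xi_2\to0$ in $L^2$. Now use $N\le C\varepsilon$ and the Cauchy-Schwarz inequality in \eqref{Incr}, for each $i$. This yields
\begin{equation}\label{Exp}
J(s)-J(\bar s)=D(s)+o(\varepsilon),\quad\text{uniformly in $n$ and $\alpha$.}
\end{equation}

\textit{Averaging.} Let $I_j$ be the set of times allotted to $s_j$, so that $D(s)=\sum_j\int_{I_j}d_{s_j}dt$. Let $d_j^n$ be the step function equal on each cell to the mean of $d_{s_j}$ over that cell. Then $\int_{I_j}d_j^n\,dt=\varepsilon\alpha_jD(s_j)$, and therefore
\[
\Big|D(s)-\varepsilon\sum_j\alpha_jD(s_j)\Big|\le\sum_j\int_0^T|d_{s_j}-d_j^n|\,dt\longrightarrow0\quad\text{as }n\to\infty.
\]
Choose $\varepsilon$ so that the error in \eqref{Exp} is at most $\varepsilon\eta/2$, and then $n$ so that this last error is too. This proves \eqref{Approx}.

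\textit{Continuity.} As $\alpha'\to\alpha$, the controls $s'=s^{\alpha'}$ and $s=s^\alpha$ agree outside a deterministic set of times $I$ whose measure tends to zero. In Lemma \ref{LemEnergy} we have $\delta\le2(\kappa+L|\Theta|)\mathbf 1_I$, so $N\to0$ for $\Delta:=\Theta^{s'}-\Theta$. The running costs differ by at most
\[
C(\kappa+|\Theta|+|\Delta|)|\Delta|+C(\kappa+|\Theta|)^2\mathbf 1_I,
\]
which tends to zero in $L^1$. The terminal and initial costs converge by (H1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMP}]
Consider the two convex subsets of $\R^{1+l}$
\[
K:=\operatorname{conv}\{D(s):s\text{ tame}\},\qquad B:=(-\infty,0)\times(\Lambda-\mathbf J(\bar s)).
\]
Optimality of $\bar s$ means that $J(s)-J(\bar s)$ never lies in $B$. Since $\Lambda$ is convex and contains $\mathbf J(\bar s)$, we have $\varepsilon B\subseteq B$ for $0<\varepsilon<1$. Hence
\begin{equation}\label{Opt}
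\varepsilon^{-1}(J(s)-J(\bar s))\notin B\quad\text{for all }s\in\mathcal S,\ 0<\varepsilon<1.
\end{equation}
We claim that some unit vector $\lambda$ satisfies
\begin{equation}\label{Sep}
\langle\lambda,\zeta\rangle\le\langle\lambda,k\rangle\quad\text{for all }\zeta\in B,\ k\in K.
\end{equation}
By \eqref{Approx} and \eqref{Opt}, $K$ does not meet the interior of $B$. If that interior is nonempty, \eqref{Sep} is the separation theorem. This is the only case used in Section 3.

In general, if \eqref{Sep} fails for every unit vector, then $0$ is interior to $K-B$. So $K-B$ contains a simplex, which in turn contains a closed ball $V$ about $0$ of some radius $\eta>0$. Write each vertex as a point of $K$ minus a point of $B$. Only finitely many tame controls $s_1,\dots,s_m$ are involved. Barycentric interpolation gives continuous maps $\alpha:V\to\Sigma$ and $\zeta:V\to B$ with $w=\sum_j\alpha_j(w)D(s_j)-\zeta(w)$. By Lemma \ref{LemSwitch},
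\[
w\longmapsto\sum_j\alpha_j(w)D(s_j)-\varepsilon^{-1}\big(J(s^{\alpha(w)})-J(\bar s)\big)
\]
maps $V$ continuously into itself. By Brouwer's theorem it has a fixed point $w$. There $\varepsilon^{-1}(J(s^{\alpha(w)})-J(\bar s))=\zeta(w)\in B$, contrary to \eqref{Opt}. This proves the claim.

Inequality \eqref{Sep} extends to $\zeta$ in the closure of $B$. Taking $k=D(\bar s)=0$ gives \eqref{Trans}. Taking $\zeta=0$, and writing $\mathcal H(t,a)$ for the function maximized in \eqref{Max}, gives
\[
\E\int_0^T\{\mathcal H(t,s(t))-\mathcal H(t,\bar s(t))\}\,dt=-\langle\lambda,D(s)\rangle\le0\quad\text{for all tame }s.
\]
Fix $a\in S$ and $M\in\mathbb N$. Let $s=a$ on the progressive set where
\[
\mathcal H(t,a)>\mathcal H(t,\bar s(t))\quad\text{and}\quad|A(t,\bar\Theta,a)-A(t,\bar\Theta,\bar s)|\le M,
\]
and let $s=\bar s$ elsewhere. This control is tame, so that set is null. Let $M\to\infty$, and let $a$ run through a countable dense subset of $S$. Since $\mathcal H(t,\cdot)$ is continuous, \eqref{Max} follows.
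\end{proof}

\begin{remark}\label{RemCompare}
Conditions (SC1)-(SC3) of \cite{DH14}, imposed on the cost and the constraint functions, give (H1)-(H3) for square integrable controls with finite costs. Integrability of the controls is tacit in \cite{DH14} and is made explicit in the sequel \cite{DH15}. As in \cite{PW99}, from which (SC1) and (SC2) are taken, we read $-Gc$ for the first component of their $A$, and $G$ for the letter $L$ in (SC2). Theorem \ref{ThmMP} thus contains \cite[Theorem 2.5]{DH14}, where the control is called $u$ and the adjoint triple $(r,p,q)$, with two corrections. The initial value of $r$ involves $g^i_y$ rather than $g^i$. The transversality inequality is printed there with $\ge$, and Section 4 shows that this version is false. Neither correction affects the statements of the contract theorems.
\end{remark}

\section{The Problem}

We turn to the two models of \cite{DH14}. The agent chooses an effort process $e$ with values in $E\subseteq\R$. The principal chooses a cash-flow $s\in\mathcal S$ with values in $S\subseteq\R$. The data are the production rate $f(t,x,e)$, the volatility $\sigma(t,x)$, the agent's costs $u(t,x,e,s)$ and $v(x)$, the principal's costs $\mathcal U(t,x,s)$ and $\mathcal V(x)$, and a participation level $W_0\in\R$. The following is a consequence of conditions (S2)-(S3) of \cite{DH14}.
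\begin{description}
\item[(PA1)] For each $s\in\mathcal S$, the functions $f$, $\sigma$, $u(t,x,e,s(t))$ and $v$ are measurable, $C^1$ in $x$ and continuous in $e$. Their $x$-derivatives, and their values at $x=0$, are uniformly bounded.
\end{description}

\subsection{Hidden Contract in the strong formulation}
The output and the costs are
\begin{gather*}
dx(t)=f(t,x(t),e(t))\,dt+\sigma(t,x(t))\,dW_t,\qquad x(0)=0,\\
\mathcal J_A(e;s):=\E\left[\int_0^Tu(t,x(t),e(t),s(t))\,dt+v(x(T))\right],\\
\mathcal J_P(s):=\E\left[\int_0^T\mathcal U(t,x(t),s(t))\,dt+\mathcal V(x(T))\right].
\end{gather*}
\noindent\textbf{The Agent's problem:} For given $s$, find an effort $\bar e$ minimizing $\mathcal J_A(\cdot\,;s)$.\vspace{0.1cm}

\noindent\textbf{The Principal's problem:} With the agent responding by $\bar e$, minimize $\mathcal J_P(s)$ subject to $\mathcal J_A(\bar e;s)\le W_0$.

\begin{definition}
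A pair $(\bar e,\bar s)$ is an \textit{optimal contract} if $\bar s$ solves the Principal's problem and $\bar e$ is the agent's response to $\bar s$.
\end{definition}

Under (PA1) the Agent's problem is a decoupled instance of (SC), with control $e$, with $l=0$ and with $c=\varphi=g^0=0$. In Theorem \ref{ThmMP} we then have $\lambda_0=1$ and $R=0$. Hence, with
\[
\mathcal H_A(t,x,e,p,q,s):=p\,f(t,x,e)+q\,\sigma(t,x)-u(t,x,e,s),
\]
an optimal effort $\bar e$ and its output $x$ admit $(p,q)\in\mathbb S^2\times\mathbb H^2$ such that
\begin{equation}\label{AgentHC}
\left\{\begin{array}{l}
dp=-\{f_x\,p+\sigma_x\,q-u_x\}\,dt+q\,dW_t,\qquad p(T)=-v_x(x(T)),\vspace{0.1cm}\\
\bar e(t)\in\arg\max_{e\in E}\mathcal H_A(t,x(t),e,p(t),q(t),s(t))\quad\text{a.e.}
\end{array}\right.
\end{equation}
The model of \cite{DH14} includes the following standing assumption.
\begin{description}
\item[(PA2)] For each $s\in\mathcal S$ the agent responds with a solution $\bar e$ of his problem, and $\bar e(t)=e^*(t,x(t),p(t),q(t),s(t))$ for a fixed function $e^*$.
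\end{description}
Then $(x,p,q)$ solves \eqref{State} with $x_0=0$ and
\begin{equation}\label{DataHC}
b=f,\qquad c=f_x\,p+\sigma_x\,q-u_x,\qquad\varphi=-v_x,
\end{equation}
where $e^*(t,x,p,q,s)$ is substituted for $e$. With the same substitution, the Principal's problem is (SC) for this system, with $l=1$ and
\begin{equation}\label{DataCost}
(F^0,h^0,g^0)=(\mathcal U,\mathcal V,0),\qquad(F^1,h^1,g^1)=(u,v,0),\qquad\Lambda=(-\infty,W_0].
\end{equation}
Writing $\lambda=(\lambda_P,\lambda_A)$, its Hamiltonian is
\[
\mathcal H_P:=-R\,\{f_x\,p+\sigma_x\,q-u_x\}+P\,f+Q\,\sigma-\lambda_A\,u-\lambda_P\,\mathcal U,
\]
and its adjoint system is
\begin{equation}\label{AdjHC}
\left\{\begin{array}{l}
dR=-\partial_p\mathcal H_P\,dt-\partial_q\mathcal H_P\,dW_t,\qquad dP=-\partial_x\mathcal H_P\,dt+Q\,dW_t,\vspace{0.1cm}\\
R(0)=0,\quad P(T)=v_{xx}(x(T))R(T)-\lambda_Av_x(x(T))-\lambda_P\mathcal V_x(x(T)).
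\end{array}\right.
\end{equation}
Here $\partial$ denotes the total derivative, which acts on $e^*$ as well. Our last assumption is the second half of condition (PA) in \cite{DH14}, in the form given by Remark \ref{RemCompare}.
\begin{description}
\item[(PA3)] The data of the Principal's problem, composed with $e^*$, satisfy (H1)-(H3).
\end{description}

\begin{theorem}[Hidden Contract; {\cite[Theorem 3.5]{DH14}}]\label{ThmHC}
Assume (PA1)-(PA3), and let $(\bar e,\bar s)$ be an optimal contract with output $x$. Then \eqref{AgentHC} holds with $s=\bar s$ for some $(p,q)\in\mathbb S^2\times\mathbb H^2$. Moreover there are numbers
\begin{equation}\label{Mult}
\lambda_P\ge0,\qquad\lambda_A\ge0,\qquad\lambda_P^2+\lambda_A^2=1,
\end{equation}
with $\lambda_A=0$ unless the participation constraint binds, and a solution $(R,P,Q)\in\mathbb M$ of \eqref{AdjHC} along $(x,p,q,\bar s)$, such that
\[
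\bar s(t)\in\arg\max_{a\in S}\mathcal H_P(t,x(t),p(t),q(t),a,R(t),P(t),Q(t),\lambda_P,\lambda_A)\quad\text{a.e.}
\]
\end{theorem}

\begin{proof}
We have already derived \eqref{AgentHC}. For the rest, apply Theorem \ref{ThmMP} to \eqref{DataHC}-\eqref{DataCost}. By \eqref{Trans}, $\lambda_A(w-J^1(\bar s))\le0$ for all $w\le W_0$. Letting $w\to-\infty$ gives $\lambda_A\ge0$, and $w=W_0$ then gives $\lambda_A(W_0-J^1(\bar s))=0$.
\end{proof}

\subsection{Hidden Action in the weak formulation}
Now $\sigma>0$, and the output is the fixed process given by $dx=\sigma(t,x)dW_t$, $x(0)=0$. Since $dW_t=dx/\sigma$, its augmented filtration is $\mathbb F$, so every cash-flow is adapted to the output. For an effort $e$ put $\gamma^e(t):=f(t,x(t),e(t))/\sigma(t,x(t))$. We admit the efforts that satisfy Novikov's condition
\[
\E\exp\Big(\frac12\int_0^T\gamma^e(t)^2dt\Big)<\infty,
\]
which in \cite{DH14} is assumed for all of them. Let $d\Gamma^e=\Gamma^e\gamma^edW_t$, $\Gamma^e(0)=1$, and $d\Prob^e:=\Gamma^e(T)d\Prob$. Then $W^e:=W-\int_0^\cdot\gamma^edt$ is a $\Prob^e$-Brownian motion.\vspace{0.1cm}

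\noindent\textbf{The Agent's problem (weak formulation):} For given $s$, minimize
\[
\mathcal J_A(e;s):=\E^e\left[\int_0^Tu(t,x(t),e(t),s(t))\,dt+v(x(T))\right].
\]
\noindent\textbf{The Principal's problem (strong formulation):} With the agent responding by $\bar e$, minimize $\mathcal J_P(s)$ subject to $\E[\int_0^Tu(t,x,\bar e,s)dt+v(x(T))]\le W_0$. As in \cite{DH14}, both expectations in this problem are taken under $\Prob$.\vspace{0.1cm}

The agent's Hamiltonian is now $\mathcal H_A:=\Gamma\,\{q\,f(t,x,e)/\sigma(t,x)-u(t,x,e,s)\}$. He controls the diffusion coefficient of $\Gamma^e$, so Theorem \ref{ThmMP} does not apply to him. A direct comparison suffices, and it does not need the convexity of $E$ assumed in \cite{DH14}.

\begin{lemma}\label{LemWeak}
Assume (PA1), and let $\bar e$ solve the Agent's problem for $s$. There is $(p,q)\in\mathbb S^2\times\mathbb H^2$ such that
\begin{equation}\label{AgentHA}
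\left\{\begin{array}{l}
dp=-\{q\,\gamma^{\bar e}-u(t,x,\bar e,s)\}\,dt+q\,dW_t,\qquad p(T)=-v(x(T)),\vspace{0.1cm}\\
\bar e(t)\in\arg\max_{e\in E}\mathcal H_A(t,x(t),\Gamma^{\bar e}(t),e,q(t),s(t))\quad\text{a.e.}
\end{array}\right.
\end{equation}
\end{lemma}

\begin{proof}
Write $u^e:=u(t,x,e,s)$ and $x^*:=\sup_t|x(t)|$. Under $\Prob^e$ we have $dx=f\,dt+\sigma\,dW^e_t$, and $f,\sigma,u,v$ are bounded by $C(1+|x|)$. By the usual moment estimates, $x^*$ has all moments under $\Prob$ and under each $\Prob^e$, and
\[
p(t):=-\E^{\bar e}\Big[\int_t^Tu^{\bar e}d\tau+v(x(T))\,\Big|\,\mathcal F_t\Big]
\]
satisfies $|p(t)|\le C(1+|x(t)|)$. By Theorem \ref{Girsanov} the $\Prob^{\bar e}$-martingale $p-\int_0^\cdot u^{\bar e}dt$ equals $p(0)+\int_0^\cdot q\,dW^{\bar e}$ for some $q$. This is the equation in \eqref{AgentHA}, and $p\in\mathbb S^2$. Apply It\^o's formula to $p^2$ under $\Prob$, localize, and use $2pq\gamma^{\bar e}\le q^2/2+2(p\gamma^{\bar e})^2$. We get
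\[
\|q\|^2\le C\,\E\Big[(1+x^*)^2\Big(1+\int_0^T(\gamma^{\bar e})^2dt\Big)\Big],
\]
which is finite by Novikov's condition and the Cauchy-Schwarz inequality.

Put $\ell^e:=q\gamma^e-u^e$, and fix $a\in E$ and $k\in\mathbb N$. Let $e=a$ on the set $\{\ell^a>\ell^{\bar e},\ |\gamma^a|\le k\}$ and $e=\bar e$ elsewhere. This effort satisfies Novikov's condition, and $\ell^e\ge\ell^{\bar e}$. The process $M:=p-\int_0^\cdot u^edt$ is bounded by $C(1+x^*)$, and $dM=(\ell^e-\ell^{\bar e})dt+q\,dW^e_t$. Localization, with dominated convergence for $M$ and monotone convergence for the drift, gives
\[
\E^e\int_0^T(\ell^e-\ell^{\bar e})\,dt=\E^eM(T)-M(0)=\mathcal J_A(\bar e;s)-\mathcal J_A(e;s)\le0.
\]
As $\Prob^e$ is equivalent to $\Prob$, the set above is null. Let $k\to\infty$ and let $a$ run through a countable dense subset of $E$. Continuity in $a$ and $\Gamma^{\bar e}>0$ finish the proof.
\end{proof}

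In this model (PA2) reads $\bar e(t)=e^*(t,x(t),q(t),s(t))$, with $(p,q)$ from Lemma \ref{LemWeak}. The Principal's problem is then (SC) for the state $(x,p,q)$, with the costs \eqref{DataCost} and with
\begin{equation}\label{DataHA}
b=0,\qquad c=q\,f/\sigma-u,\qquad\varphi=-v,
\end{equation}
where $e^*$ is again substituted for $e$. Assumption (PA3) now refers to these data. The Hamiltonian is $\mathcal H_P:=-R\,c+Q\,\sigma-\lambda_A\,u-\lambda_P\,\mathcal U$, and the adjoint system is
\begin{equation}\label{AdjHA}
\left\{\begin{array}{l}
dR=\{R\,\partial_qc+\lambda_A\,\partial_qu\}\,dW_t,\vspace{0.1cm}\\
dP=-\{-R\,\partial_xc+\sigma_x\,Q-\lambda_A\,\partial_xu-\lambda_P\,\mathcal U_x\}\,dt+Q\,dW_t,\vspace{0.1cm}\\
R(0)=0,\quad P(T)=(R(T)-\lambda_A)v_x(x(T))-\lambda_P\mathcal V_x(x(T)).
\end{array}\right.
\end{equation}

\begin{theorem}[Hidden Action; {\cite[Theorem 3.8]{DH14}}]\label{ThmHA}
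Assume (PA1)-(PA3) in the Hidden Action model, and let $(\bar e,\bar s)$ be an optimal contract. Then \eqref{AgentHA} holds with $s=\bar s$ for some $(p,q)\in\mathbb S^2\times\mathbb H^2$. Moreover there are multipliers as in \eqref{Mult}, with $\lambda_A=0$ unless the participation constraint binds, and a solution $(R,P,Q)\in\mathbb M$ of \eqref{AdjHA} along $(x,p,q,\bar s)$, such that
\[
\bar s(t)\in\arg\max_{a\in S}\mathcal H_P(t,x(t),q(t),a,R(t),Q(t),\lambda_P,\lambda_A)\quad\text{a.e.}
\]
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{LemWeak}. For the second, apply Theorem \ref{ThmMP} to \eqref{DataHA} and \eqref{DataCost}, and treat the multipliers as in the proof of Theorem \ref{ThmHC}.
\end{proof}

\begin{remark}\label{RemSigns}
In the adjoint system displayed before \cite[Theorem 3.8]{DH14}, the terms $R\,\partial_qu$ and $R\,q\,\partial_x(f/\sigma)$ have signs opposite to those that the Hamiltonian gives. Under the monotonicity assumed there this makes no difference, provided $e^*$ is, as intended, a maximizer of $\mathcal H_A$ at every point. Indeed, monotonicity of \eqref{DataHA} implies $G\{-\partial_xc\,X^2+(\sigma_x-\partial_qc)XZ\}\le0$ for all $X,Z$, so $\partial_qc=\sigma_x$. The envelope theorem gives $\partial_qc=f/\sigma$. Hence $u=q\sigma_x-c$ does not depend on $q$, and \eqref{AdjHA} forces $R=0$. Our triple then solves the printed system too. Theorem \ref{ThmHA} is not confined to this degenerate case, because the system \eqref{DataHA} is decoupled and so always satisfies (H3).
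\end{remark}

\subsection{Conclusion}
In both models the pair $(\lambda_P,\lambda_A)$ is the normal of a line. On one side of it lie the first order changes in the two costs that the principal can produce by switching between cash-flows. On the other side lie the changes that lower her own cost and keep the participation constraint. The latter set has interior points, so neither Brouwer's theorem nor the continuity assertion of Lemma \ref{LemSwitch} enters the proofs of Theorems \ref{ThmHC} and \ref{ThmHA}.

\section{A Solved Example}

This example shows that the second inequality in \eqref{Trans} cannot be reversed. Take $E=S=\R$, square integrable controls, $W_0<0$, the output $dx=e\,dt+dW_t$ with $x(0)=0$, and
\[
\mathcal J_A(e;s)=\E\left[\int_0^T\Big(\frac{e^2+x^2}{2}-s\Big)dt+\frac{x(T)^2}{2}\right],\qquad\mathcal J_P(s)=\E\int_0^T\frac{s^2}{2}\,dt.
\]
These costs are not covered by (PA1), but the Agent's problem can be solved by hand. It\^o's formula for $x^2$ gives
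\[
\mathcal J_A(e;s)=\frac12\|e+x\|^2+\frac T2-\E\int_0^Ts\,dt,
\]
so $\bar e=-x$. This is $e^*=p$, where $(p,q)=(-x,-1)$ and
\[
dx=p\,dt+dW_t,\qquad dp=x\,dt+q\,dW_t,\qquad p(T)=-x(T).
\]
The system is monotone with $G=-1$, $\beta_1=\mu=1$ and $\beta_2=0$. The Principal's problem satisfies the hypotheses both of Theorem \ref{ThmMP} and of \cite[Theorem 2.5]{DH14}.

The participation constraint reads $\E\int_0^Ts\,dt\ge mT$, where $m:=1/2-W_0/T>0$. By Jensen's inequality $\bar s\equiv m$ is optimal, and the constraint binds. The Hamiltonian depends on $s$ only through $\lambda_As-\lambda_Ps^2/2$. Thus the only unit vector with $\lambda_P\ge0$ for which $\bar s$ maximizes it is
\[
(\lambda_P,\lambda_A)=\frac{(1,m)}{\sqrt{1+m^2}}.
\]
For every $w<W_0$ we get $\lambda_A(w-\mathcal J_A(\bar e;\bar s))<0$. This agrees with \eqref{Trans} and rules out the opposite inequality.

\appendix
\section{Technical Theorems}

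The only result on FBSDEs that we quote is the following. The monotone case is due to Peng and Wu \cite{PW99}. In the decoupled case one solves the forward equation by It\^o's theorem and then the backward equation by \cite{PP90}.

\begin{theorem}[Existence and uniqueness]\label{WellPosed}
Let $A=(-c,b,\sigma)(t,\omega,\theta)$ be progressively measurable and uniformly Lipschitz in $\theta$, with $A(\cdot,0)\in\mathbb H^2$. Let $\varphi(\omega,x)$ be $\mathcal F_T$-measurable and uniformly Lipschitz in $x$, with $\varphi(0)\in L^2$. Suppose that these data are decoupled or monotone in the sense of (H3). Then for every $x_0\in\R$ the system \eqref{State}, without control, has exactly one solution in $\mathbb M$.
\end{theorem}

In the Hidden Action model we also used the following textbook result. Its last assertion follows by applying the Brownian representation theorem to $\Gamma M$ and It\^o's formula to $(\Gamma M)/\Gamma$.

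\begin{theorem}[Change of measure]\label{Girsanov}
Let $\gamma$ satisfy Novikov's condition, and let $d\Gamma=\Gamma\gamma\,dW_t$, $\Gamma(0)=1$. Then $d\Prob':=\Gamma(T)d\Prob$ is a probability measure equivalent to $\Prob$, and $W':=W-\int_0^\cdot\gamma\,dt$ is a $\Prob'$-Brownian motion. Every $(\Prob',\mathbb F)$-martingale $M$ has a version $M(0)+\int_0^\cdot q\,dW'$ with $\int_0^Tq^2dt<\infty$ a.s.
\end{theorem}

From finite dimensions we used two facts. Nonempty convex sets $K,B\subseteq\R^n$ satisfy \eqref{Sep} for some unit vector unless $0$ is interior to $K-B$; in particular they do so if $B$ has a nonempty interior disjoint from $K$. And a continuous map of a closed ball into itself has a fixed point (Brouwer).

\end{document}
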